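\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\La}{\mathcal{L}}
\newcommand{\DCO}{\mathrm{DCO}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\title{\LARGE \bf Lower Bounds for Verification of Delay Coobservability of Discrete-Event Systems with a Fixed Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay coobservability of an $m$-state specification with $n$ local supervisors can be verified in time $m^n$ times a polynomial in the input size and the delay bounds. In this paper, we ask whether the base $m$ can be lowered. Fix any common delay bound $N\ge0$ and any $m\ge N+19$, and let the numbers of supervisors and events grow. We prove that verification is then PSPACE-complete and that, under the strong exponential time hypothesis (SETH), it cannot be done in time $(m-\gamma)^n$ times a polynomial for any $\gamma>0$. Without any hypothesis, a nondeterministic verifier that accepts exactly the violating strings can require $(m-\gamma)^n$ states. For $N\ge m-1$, in contrast, linear time suffices. The case $N=0$ is ordinary coobservability, for which earlier hardness proofs let the number of states grow with $n$. In addition, for fixed $m\ge20$ and $K>N$, we show that delay $K$-codiagnosability of $m$-state plants with one fault event is PSPACE-complete and, under SETH, admits no base below $m-1$.
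\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{oobservability} is the condition under which several partially observing supervisors can jointly enforce a controllable specification on a discrete-event system (DES) \cite{rw92}. It is verified on a product that has one copy of the specification for the actual behavior and one for each supervisor \cite{rw95}. With $m$ states and $n$ supervisors, this product has up to $m^{n+1}$ states.

When the supervisors reach the plant through a network, observations and commands arrive late \cite{lin14,shu14}, and the relevant condition becomes delay coobservability \cite{xu21}. Xu, Shu, and Lin \cite{xu20} gave a test that is exponential in $n$ and in the largest delay bound $N$. Hou, Li, Ji, Wang, and Weng \cite{hou} removed the second exponential. Their verifiers are built in time
\begin{equation}\label{eq:upper}
\mathcal{O}\big((n+1)\,m^{n+1}\,|\Sigma|^2\,(N+1)^2\big),
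\end{equation}
where $\Sigma$ is the event set. The only exponential factor left is $m^n$.

Earlier lower bounds do not determine this factor. Coobservability \cite{ryl03} and codiagnosability \cite{cassez} are PSPACE-complete. Both proofs start from the intersection problem for finite automata and assemble the plant from the given automata, so that $m$ grows with $n$. Fine-grained bounds for intersection \cite{ow20,lampis} can be passed through such reductions, and they then concern the exponent for fixed $n$. However, $n$ separate automata with $m$ states in total have a product of size at most $(m/n)^n$. These reductions thus leave room for a far smaller base, and even for a polynomial algorithm for each fixed $m$. Intersection is hard for automata of constant size (see \cite{fhw}), but there each automaton has its own transition function, whereas all supervisors share one plant.

In this paper, we show that the base in \eqref{eq:upper} is optimal under SETH for every fixed pair $(m,N)$ with $m\ge N+19$, where $n$ and $\Sigma$ are part of the input. For the same pairs we prove PSPACE-completeness and an unconditional lower bound, again with base $m$, on the size of verifiers that accept exactly the violating strings. When all delay bounds are at least $m-1$, the problem is solvable in linear time. Under SETH, therefore, increasing a common delay bound leaves the base at exactly $m$ up to $N=m-19$, and the exponential has disappeared by $N=m-1$.

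The main obstacle is that an event hidden from a supervisor is a move that its copy of the specification may make at any time. One copy therefore cannot be updated without disturbing the others. We overcome this with twelve states on which logarithmically many supervisors force every violating string to follow a prescribed program. To obtain the base $m$, rather than $m$ minus a constant, we then store data in all states. These include the twelve control states, the initial state, and the state occupied by the plant itself.

Some of our tools are borrowed. Encoding groups of Boolean variables over a larger alphabet, and repeating a test until monotone changes stop, come from \cite{lms}. Encodings of fixed weight are used in \cite{cygan,esmer}. Lower bounds under SETH were obtained for another DES property, opacity, in \cite{balun}.

We also treat delay $K$-codiagnosability, which was introduced in \cite{hou}, and transfer our hardness results to it at the cost of one state.

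Section II fixes the notation. Section III gives the basic construction, and Section IV derives the complexity bounds from it. Section V applies it to the size of verifiers. Section VI deals with fault diagnosis, and Section VII states what remains open.

\section{Preliminaries}

\subsection{Notation}

The plant is a deterministic finite automaton $G$ over $\Sigma$ with a partial transition function and generated language $\La(G)$. The specification is a sub-automaton $H=(Q_H,\Sigma,\delta_H,q_0)$ of $G$, and $m=|Q_H|$. We describe an event by listing its transitions $q\to q'$, and we call $q\to q$ a loop. The string $s_{-k}$ is the prefix of $s$ of length $\max\{0,|s|-k\}$.

Each of the $n$ supervisors has a set of observable events, with natural projection $P_i$, a set of controllable events, and a delay bound $N_i$. The set of all controllable events is $\Sigma_c$, and $I^c(\sigma)$ is the set of supervisors that control $\sigma$. The possible observations of supervisor $i$ after $s$ form the set
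\[
\Theta_i(s)=\{P_i(s_{-k}):0\le k\le N_i\}.
\]

\subsection{Delay coobservability}

\begin{definition}[\cite{xu21,hou}]\label{def:dco}
A string $s\in\La(H)$ is a \emph{violation} for $\sigma\in\Sigma_c$ if $s\sigma\in\La(G)\setminus\La(H)$ and, for each $i\in I^c(\sigma)$, some string $v$ satisfies $v\sigma\in\La(H)$ and $\Theta_i(v)\cap\Theta_i(s)\ne\emptyset$. The language $\La(H)$ is \emph{delay coobservable} if there is no violation.
\end{definition}

Let $d(q)$ be the length of a shortest path in $H$ from $q$ to a state at which $\sigma$ is defined in $H$. A \emph{shadow} of $s$ for supervisor $i$ is a string $u\in\La(H)$ such that
\[
P_i(u)\in\Theta_i(s)\quad\text{and}\quad d(\delta_H(q_0,u))\le N_i .
\]
The next lemma restates \cite[Theorem 1]{hou}.

\begin{lemma}\label{lem:shadow}
A string $s\in\La(H)$ with $s\sigma\in\La(G)\setminus\La(H)$ is a violation iff it has a shadow for every $i\in I^c(\sigma)$.
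\end{lemma}
\begin{proof}
Given $v$ as in Definition \ref{def:dco}, some $v_{-k}$ with $k\le N_i$ is a shadow. Given a shadow, extend it by a shortest path to a state at which $\sigma$ is defined in $H$ to obtain $v$.
\end{proof}

We view a shadow $u$ as a path in $H$. Since $P_i(u)$ is a prefix of $P_i(s)$, the observable events of $u$ correspond, in order, to the first observable events of $s$. We say that $u$ \emph{executes} these occurrences. Its other events are \emph{silent}. In particular, every event of $u$ is silent or occurs in $s$.

Let $\DCO(m,N)$ be the problem of deciding delay coobservability when $|Q_H|=m$ and $N_i=N$ for all $i$. The numbers $m$ and $N$ are constants, while the supervisors and the events belong to the input. We write $S$ for the input size. We use SETH \cite{ip} only through its consequence that there is no $c<2$ for which satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses can be decided in time $c^{\nu}(\mu\nu)^{\mathcal{O}(1)}$.

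\section{Construction of the hard systems}\label{sec:con}

Fix $N\ge0$ and $m\ge N+19$, and put $h=m-18>N$. The $m$ states of $H$ are
\begin{itemize}
\item the initial state $q_0$;
\item five working states $W=\{z,e,w,x,y\}$;
\item four \emph{zones} $Z_t=\{a_t,b_t,c_t\}$, $t\in\mathbb{Z}_4$, with union $Z$;
\item the \emph{ramp} $r_1,\ldots,r_h$.
\end{itemize}
The plant will spend most of its time in $z$ and finish in $e$.

\begin{definition}\label{def:prog}
A \emph{program} consists of a set $D$ of \emph{data supervisors}, a set
\[
J\subseteq\big(\{q_0\}\times(W\cup Z\cup\{r_1\})\big)\cup\big(W\times(W\cup\{r_1\})\big),
\]
and a finite directed graph with a start node $p_0$ and no parallel edges. Each edge $\eta$ carries a partial map $g_\eta$ on $Q_H$ and a set $O_\eta\subseteq D$. We require the following.
\begin{enumerate}
\item Every node has a \emph{phase} in $\mathbb{Z}_4$, and $p_0$ has phase $0$. An edge whose source has phase $t$ is said to have phase $t$, and its target has phase $t+1$.
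\item If $\eta$ has phase $t$, then $g_\eta$ is undefined on $Z_{t-1}\cup Z_t\cup Z_{t+1}$. Each transition of $g_\eta$ is a loop at a state other than $q_0$, or leads from $W\cup\{q_0\}$ into $W$.
\item Exactly one edge, called $\op{halt}$, maps another state to $e$. Its source has no other outgoing edge, and its target has none. On every walk from $p_0$, it is directly preceded by $N$ edges with $O_\eta=\emptyset$.
\end{enumerate}
\end{definition}

Suppose that the graph has $M$ nodes, and let $\kappa=\lceil\log_2M\rceil$. Assign distinct $\kappa$-element sets $C(p)\subseteq\{1,\ldots,2\kappa\}$ to the nodes $p$. Besides $D$, we introduce \emph{control supervisors}: for each $t\in\mathbb{Z}_4$, a \emph{flag} $F_t$ and \emph{bits} $B_{t,1},\ldots,B_{t,2\kappa}$. Thus
\begin{equation}\label{eq:n}
n=|D|+8\lceil\log_2M\rceil+4 .
\end{equation}
There are four kinds of events.

\emph{1) Edges.} Each edge $\eta$ is an event. If it has phase $t$, its transitions are those of $g_\eta$ together with
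\begin{equation}\label{eq:zone}
\begin{array}{ll}
a_{t-1}\to b_{t-1},\quad c_{t-1}\to c_{t-1}&\text{(reset)},\\
b_t\to b_t&\text{(read)},\\
a_{t+1}\to a_{t+1},\quad c_{t+1}\to b_{t+1}&\text{(write)}.
\end{array}
\end{equation}
If it leads from $p$ to $p'$, it is observed exactly by
\begin{itemize}
\item the members of $O_\eta$ and the flags $F_{t-1},F_t,F_{t+1}$;
\item all bits $B_{t-1,j}$;
\item the bits $B_{t,j}$ with $j\notin C(p)$;
\item the bits $B_{t+1,j}$ with $j\in C(p')$.
\end{itemize}

\emph{2) Jumps.} Each supervisor \emph{owns} some pairs of states. All supervisors own the pairs $(r_k,r_{k+1})$ with $k<h$. In addition,
\begin{itemize}
\item a data supervisor owns the pairs in $J$;
\item $F_t$ owns $(b_t,c_t)$ and one initial pair, which is $(q_0,b_0)$ if $t=0$ and $(q_0,c_t)$ otherwise;
\item $B_{t,j}$ owns $(b_t,a_t)$ and one initial pair, which is $(q_0,a_0)$ if $t=0$ and $j\in C(p_0)$, and $(q_0,b_t)$ otherwise.
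\end{itemize}
Each owned pair $(q,q')$ is an event with the single transition $q\to q'$. It is unobservable exactly to its owners.

\emph{3) The event $\varphi$.} It maps every state of $Z$ to $r_1$ and has a loop at $e$. It is observed exactly by the control supervisors.

\emph{4) The event $\sigma$.} Its only transition in $H$ is a loop at $r_h$. The plant $G$ is $H$ with one more state, which $\sigma$ enters from $e$. All supervisors observe and control $\sigma$, and $\Sigma_c=\{\sigma\}$.

A violation must therefore lead to $e$. The following facts can be read off the construction.
\begin{itemize}
\item[(F1)] No transition, not even a loop, ends in $q_0$. A zone is entered only by a jump from $q_0$ and is left only by $\varphi$.
\item[(F2)] The ramp is never left. It is entered only at $r_1$, by $\varphi$ or by a jump that only data supervisors own. Hence $e$ is unreachable from the zones and from the ramp, and $d(q)\ge h>N$ for every state $q$ off the ramp.
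\end{itemize}

\begin{example}
Let $\eta$ lead from $p_0$ to $p'$, and let $\eta'$ leave a different node $p''$ of phase $1$. Choose $j\in C(p')\setminus C(p'')$. The bit $B_{1,j}$ observes both edges. Its shadow enters $Z_1$ at $b_1$ and must jump to $a_1$ in order to execute $\eta$. It then cannot execute $\eta'$, which requires $b_1$. In this way, one supervisor detects that $\eta\eta'$ is not a walk.
\end{example}

A \emph{complete walk} is a walk from $p_0$ that ends with $\op{halt}$. An \emph{execution} is a string that leads $H$ from $q_0$ to $e$ and arises from a complete walk by writing each of its edges one or more times in a row.

\begin{proposition}\label{prop:sound}
Suppose that $N_i\le N$ for all $i$, and let $s$ be a violation. Then $s=s'\varphi s''$ for an execution $s'$. Every shadow of $s$ ends on the ramp. Every shadow of a data supervisor executes all edges of $s'$ that this supervisor observes, except possibly copies of $\op{halt}$.
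\end{proposition}
\begin{proof}
All shadows end on the ramp by (F2). Since $s$ leads to $e$, it visits neither a zone nor the ramp. So it does not contain $\sigma$, and each jump in $s$ has its target in $W$.

Let $u$ be a shadow of a control supervisor. The jumps that enter the ramp are observable to this supervisor and do not occur in $s$. Hence $u$ enters the ramp by $\varphi$, from a zone. As $\varphi$ is observable, it occurs in $s$. Splitting both strings at their first $\varphi$ gives $s=s'\varphi s''$ and $u=u'\varphi u''$, where $u'$ and $s'$ have the same projection.

By (F1), the first event of $u$ is a jump into a zone. This jump is not in $s$, so it is the supervisor's initial pair. The rest of $u'$ stays in the supervisor's own zone. A jump into $W$ is observable to control supervisors and cannot occur in $u'$. Therefore $s'$ consists of edges only. Since $\varphi$ is defined after $s'$ and $s$ avoids the zones, $s'$ leads to $e$. In particular, it contains $\op{halt}$.

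\begin{claim}\label{cl:walk}
The string $s'$ arises from a complete walk by repeating edges.
\end{claim}

Claim \ref{cl:walk} is proved in Appendix A. It shows that $s'$ is an execution. Finally, let $\eta\ne\op{halt}$ be an edge of $s'$ with $O_\eta\neq\emptyset$. By Definition \ref{def:prog}, at least $N$ events follow it in $s$. It therefore lies in $s_{-k}$ for all $k\le N$, and the shadows of its observers execute it.
\end{proof}

\begin{proposition}\label{prop:compl}
Let $s'$ be a complete walk that leads $H$ from $q_0$ to $e$. Suppose that each $i\in D$ has a string $u_i\in\La(H)$ that ends on the ramp and satisfies $P_i(u_i)=P_i(s')$. Then $s'\varphi$ is a violation for all delay bounds.
\end{proposition}
\begin{proof}
Silent jumps extend $u_i$ to $r_h$. Since $i\in D$ does not observe $\varphi$, this gives a shadow with zero delay.

Each control supervisor starts with its initial jump. Flags will stay in $b$- and $c$-states, and bits in $a$- and $b$-states. When the walk is at a node $p$ of phase $t$, we maintain that $F_t$, the bits $B_{t,j}$ with $j\notin C(p)$, and all bits of $Z_{t+1}$ and $Z_{t+2}$ are in their $b$-states. This holds at $p_0$.

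Let the next edge lead to $p'$. First, $F_{t-1}$ and $F_{t+1}$ move silently to their $c$-states, if they are not there already. Likewise, all bits $B_{t-1,j}$ and the bits $B_{t+1,j}$ with $j\in C(p')$ move to their $a$-states. By \eqref{eq:zone}, every control supervisor that observes the edge can now execute it, and the invariant then holds at $p'$. After the last edge, all control supervisors execute $\varphi$ and move silently to $r_h$. Lemma \ref{lem:shadow} completes the proof.
\end{proof}

We assemble programs from \emph{routines}. A routine is a path with new inner nodes whose length is a positive multiple of four. Shorter paths are padded with \emph{idle} edges, which have the map $z\to z$ and $O_\eta=\emptyset$. Routines are joined at their end nodes, all of phase $0$. Each program has an \emph{opening routine}, whose first edge has the map $q_0\to z$ and $O_\eta=\emptyset$. It also has one \emph{closing routine}, made of at least $N$ idle edges followed by $\op{halt}$. The programs below then satisfy Definition \ref{def:prog}.

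\section{Computational complexity}

\subsection{Large delays}

We first record why some restriction on the delays is needed.

\begin{proposition}\label{prop:easy}
If $N_i\ge m-1$ for all $i$, then delay coobservability can be decided in linear time.
\end{proposition}
\begin{proof}
A violation for $\sigma\in\Sigma_c$ requires a reachable state of $H$ at which $\sigma$ is defined in $H$, and another at which it is defined only in $G$. Conversely, let $v$ and $s$ be shortest strings leading to two such states. Both have length at most $m-1$, so the empty string belongs to $\Theta_i(v)\cap\Theta_i(s)$ for every $i$. Thus $s$ is a violation. One search of $H$ tests this condition for all $\sigma$.
\end{proof}

\subsection{PSPACE-completeness}

\begin{theorem}\label{thm:pspace}
For every $N\ge0$ and every $m\ge N+19$, the problem $\DCO(m,N)$ is PSPACE-complete.
\end{theorem}
\begin{proof}
A violation and its shadows can be guessed event by event. It suffices to store $n+1$ states and, for each shadow that has ended, a counter bounded by its delay. By Savitch's theorem, the problem is in PSPACE, even if $m$ is part of the input.

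For hardness, we use the data supervisors as Boolean variables, with $w$ for true and $x$ for false. Let
\[
J=\{(q_0,x),(w,x),(y,x),(x,r_1)\},
\]
and let $\op{halt}$ have the map $z\to e$ and $O_\eta=\emptyset$. Table \ref{tab} defines three routines for each $i\in D$. Call a complete walk \emph{correct} if each $\op{check}(i)$ on it is preceded by a $\op{set}(i)$ with no $\op{clear}(i)$ in between. We show that a violation exists iff a correct walk exists.

\begin{table}[t]
\centering
\caption{Routines for Theorem \ref{thm:pspace}. Every map also contains $z\to z$.}\label{tab}
\begin{tabular}{lll}\toprule
Edge & $g_\eta$ & $O_\eta$\\\midrule
$\op{check}(i)$ & $w\to w$ & $\{i\}$\\
$\op{clear}(i)$ & $x\to x$ & $\{i\}$\\
$\op{set}(i)$, first & $x\to y,\ w\to w$ & $D$\\
$\op{set}(i)$, second & $x\to x,\ w\to w$ & $D\setminus\{i\}$\\
$\op{set}(i)$, third & $x\to x,\ y\to w,\ w\to w$ & $D$\\\bottomrule
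\end{tabular}
\end{table}

Take a correct walk. It leads $H$ through $z$ to $e$. The string $u_i$ starts with the jump to $x$, and it returns silently to $x$ before each $\op{clear}(i)$. If it is in $w$ when $\op{set}(i')$ begins, it stays there. If it is in $x$, the first edge takes it to $y$. For $i'\ne i$ it then jumps back to $x$, and for $i'=i$ it waits until the third edge takes it to $w$. By correctness, it is in $w$ at each $\op{check}(i)$. At the end it jumps through $x$ to $r_1$. Proposition \ref{prop:compl} gives a violation.

Conversely, take a violation, the walk given by Proposition \ref{prop:sound}, and a shadow of $i\in D$. The state $y$ is entered only by a first edge of $\op{set}$. The state $w$ is entered only by a third edge, and only from $y$. Supervisor $i$ observes all these edges. For $i'\ne i$, the shadow executes the second edge of $\op{set}(i')$, so it is not in $y$ at the third. Hence it enters $w$ only during $\op{set}(i)$. It is in $x$ at each $\op{clear}(i)$ and in $w$ at each $\op{check}(i)$, so the walk is correct.

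Now take a linear bounded automaton and an input word. Acceptance is PSPACE-complete \cite{gj}. Let $D$ consist of the pairs $(j,\xi)$ of a tape cell and a tape symbol. After its opening routine, the program sets the pairs that describe the initial tape. It has a node for each combination of control state and head position, and it continues from the initial combination. A move that replaces $\xi$ by $\xi'$ in cell $j$ becomes the path $\op{check}(j,\xi)$, $\op{clear}(j,\xi)$, $\op{set}(j,\xi')$ between the corresponding nodes. Idle routines join the accepting nodes to the closing routine. The correct walks are exactly the accepting computations, and the construction takes polynomial time. Since PSPACE is closed under complement, the theorem follows.
\end{proof}

\subsection{The base of the exponential}\label{sec:base}

We now let each data supervisor store an arbitrary state of $H$. In this subsection and in Section V,
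\[
J=\big(\{q_0\}\times(W\cup Z\cup\{r_1\})\big)\cup\{(w,r_1),(x,r_1)\}.
\]
Three special edges have the maps
\begin{align*}
\op{sort}:&\quad q_0\to w,\ z\to y,\ y\to x,\ e\to x,\ r_h\to r_h,\\
\op{back}:&\quad y\to z,\\
\op{halt}:&\quad z\to e,\ y\to x,\ r_h\to r_h.
\end{align*}
All data supervisors observe $\op{sort}$ and $\op{halt}$, and none observes $\op{back}$.

For $i\in D$ and a state $v\ne q_0$, the routine $\op{test}(i,v)$ consists of $m$ \emph{rounds} of four edges. The map of an edge of phase $t$ consists of $z\to z$ and, unless $v\in Z_{t-1}\cup Z_t\cup Z_{t+1}$, of $v\to v$. We put $O_\eta=\{i\}$ if the event $\eta$ has a loop at $v$, whether from $g_\eta$ or from \eqref{eq:zone}, and $O_\eta=\emptyset$ otherwise. A shadow of $i$ can thus pass the test by staying in $v$.

\begin{example}
In $\op{test}(i,b_0)$, supervisor $i$ observes the edges of phases $0$ and $2$. The former have loops at $c_3,b_0,a_1,z$, and the latter at $c_1,b_2,a_3,b_0,z$. Only $b_0$ and $z$ are common to both lists.
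\end{example}

Two states need special treatment. A shadow in $z$ passes every test, because the plant itself is in $z$. A shadow in $q_0$ cannot be tested at all. We handle both by counting the shadows in these states after the last query.

Let $k\ge1$ and $\ell=km$. A \emph{pattern} is a word $\pi\in Q_H^\ell$ in which every state occurs exactly $k$ times, and $\Pi$ is the set of patterns. The set $D=\{1,\ldots,L\}\times\{1,\ldots,\ell\}$ consists of $L$ \emph{blocks}. For a block $\beta$ and $\pi\in\Pi$, we define two sequences of tests:
\begin{itemize}
\item $\op{query}(\beta,\pi)$ runs $\op{test}((\beta,j),\pi_j)$ for all $j$ with $\pi_j\ne q_0$;
\item $\op{audit}(\beta,\pi)$ runs $\op{test}((\beta,j),w)$ for all $j$ with $\pi_j=q_0$, and $\op{test}((\beta,j),r_h)$ for all $j$ with $\pi_j\notin\{q_0,z\}$.
\end{itemize}

A \emph{query graph} is an acyclic directed multigraph with a designated source and sink, whose arcs are labeled by pairs $(\beta,\pi)$. A path from the source to the sink is \emph{consistent} if any two of its arcs with the same block have the same pattern. The program of a query graph has five consecutive parts:
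\begin{enumerate}
\item the opening routine;
\item the query graph, with each arc $(\beta,\pi)$ replaced by a copy of $\op{query}(\beta,\pi)$;
\item a routine made of $\op{sort}$, $\op{back}$, and two idle edges;
\item for $\beta=1,\ldots,L$ in turn, a choice among the sequences $\op{audit}(\beta,\pi)$, $\pi\in\Pi$;
\item the closing routine.
\end{enumerate}

\begin{proposition}\label{prop:cons}
Consider the system built from a query graph, with $N_i\le N$ for all $i$.
\begin{itemize}
\item[(a)] The execution of every violation follows a consistent path.
\item[(b)] Every consistent path is followed by some complete walk $s'$ such that $s'\varphi$ is a violation.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Write the violation as $s=s'\varphi s''$ by Proposition \ref{prop:sound}, and fix a shadow for each data supervisor. The edge $\op{sort}$ occurs exactly once in $s$. Indeed, its first copy takes the plant from $z$ to $y$. A repetition, or a copy in $s''$, would take the plant to $x$, from which $e$ is unreachable. No event other than $\op{sort}$ leaves the set $\{z,e\}$ in $H$, and all data shadows execute $\op{sort}$ and end on the ramp. Consequently,
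\begin{equation}\label{eq:trap}
\text{no data shadow visits $z$ after $\op{sort}$.}
\end{equation}

Let $T$ be the set of transitions of $\varphi$, of the jumps owned by data supervisors, and of all edges other than $\op{sort}$ and $\op{halt}$. Until it executes $\op{halt}$, a data shadow uses only transitions in $T$, apart from its one $\op{sort}$. The transitions in $T$ that are not loops either leave $q_0$ or are among
\begin{gather*}
a_t\to b_t,\qquad c_t\to b_t,\qquad y\to z,\qquad r_j\to r_{j+1},\\
q\to r_1\quad(q\in Z\cup\{w,x\}).
\end{gather*}
They form no cycle. Hence there is a bijection $\rho:Q_H\to\{1,\ldots,m\}$ that increases along all of them. Note also that no transition in $T$ leaves $z$.

\begin{claim}\label{cl:test}
During each $\op{test}(i,v)$ in $s'$, the shadow of $i$ visits $v$ or $z$.
\end{claim}

Claim \ref{cl:test} is proved in Appendix B. Fix a block, and let $\pi^*$ be the pattern of its audit. Let $U$ and $Y$ be the sets of positions $j$ whose shadows execute $\op{sort}$ from $q_0$ and from $z$, respectively.

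If $\pi^*_j=q_0$, the shadow visits $w$ after $\op{sort}$, by Claim \ref{cl:test} and \eqref{eq:trap}. The state $w$ is entered only from $q_0$, no transition ends in $q_0$, and $\op{sort}$ has no loop at $w$. So $j\in U$, and we obtain $|U|\ge k$.

If $j\in Y$, the shadow is in $y$ after $\op{sort}$. The only transition in $T$ that leaves $y$ goes to $z$, so by \eqref{eq:trap} the shadow stays in $y$ throughout the audit. By Claim \ref{cl:test}, the audit does not test it, which means that $\pi^*_j=z$. We obtain $|Y|\le k$.

Now consider any query of this block, with pattern $\pi$. If $j\in U$, then $\op{sort}$ is the first event of the shadow by (F1). Position $j$ was therefore not tested, and $\pi_j=q_0$. If $\pi_j=z$, the shadow visits $z$ by Claim \ref{cl:test} and remains there until $\op{sort}$, so $j\in Y$. Comparing cardinalities gives
\[
U=\{j:\pi_j=q_0\},\qquad Y=\{j:\pi_j=z\}.
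\]
For $j\notin U\cup Y$, the shadow does not visit $z$ before $\op{sort}$, so it visits $\pi_j$ during the query.

Let $\pi'$ be the pattern of a later query of the same block. We have shown that $\pi_j=\pi'_j$ on $U\cup Y$ and that $\rho(\pi_j)\le\rho(\pi'_j)$ elsewhere. Both patterns contain each state $k$ times, so $\sum_j\rho(\pi_j)=\sum_j\rho(\pi'_j)$. Hence $\pi=\pi'$.

(b) For each block, take the pattern that the path uses, or any pattern if the block is not queried. Let $s'$ follow the path and audit these patterns. It leads $H$ to $e$. We construct $u_i$ for $i=(\beta,j)$, where $v$ is the $j$th entry of the pattern of $\beta$.

If $v\ne q_0$, the string first moves silently to $v$. It stays in $v$ during all queries, and then continues as follows.
\begin{itemize}
\item If $v=q_0$, then $\op{sort}$ takes it to $w$. It passes the audit there, moves silently to $r_h$, and executes $\op{halt}$.
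\item If $v=z$, then $\op{sort}$ takes it to $y$. It is not audited, $\op{halt}$ takes it to $x$, and it jumps to $r_1$.
\item If $v\in\{y,e\}$, then $\op{sort}$ takes it to $x$. It moves silently to $r_h$ and stays there.
\item Otherwise it moves silently to $r_h$ before $\op{sort}$, using $\varphi$ if $v\in Z$, and stays there.
\end{itemize}
In each case $P_i(u_i)=P_i(s')$, and Proposition \ref{prop:compl} applies.
\end{proof}

The number $|\Pi|$ is the largest of at most $(\ell+1)^m$ multinomial coefficients whose sum is $m^\ell$. With $\lambda=\lfloor\log_2|\Pi|\rfloor$, for any $\gamma\in(0,1)$ we can therefore fix $k$ so large that
\begin{equation}\label{eq:count}
|\Pi|\ge2^\lambda\ge\frac{m^\ell}{2(\ell+1)^m}\ge(m-\gamma/2)^\ell .
\end{equation}

\begin{theorem}\label{thm:seth}
Let $N\ge0$, $m\ge N+19$, and $0<\gamma<1$. Unless SETH fails, $\DCO(m,N)$ cannot be decided in time $(m-\gamma)^nS^{\mathcal{O}(1)}$.
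\end{theorem}
\begin{proof}
Fix $k$ as in \eqref{eq:count}, and take a CNF formula with $\nu$ variables and $\mu$ clauses. Divide the variables into $L=\lceil\nu/\lambda\rceil$ groups of size at most $\lambda$. Encode the assignments of each group by distinct patterns.

The query graph has nodes $0,\ldots,\mu$, with source $0$ and sink $\mu$. It has an arc $(\beta,\pi)$ from $j-1$ to $j$ whenever $\pi$ encodes an assignment of group $\beta$ that makes a literal of clause $j$ true. A consistent path exists iff the formula is satisfiable. By Proposition \ref{prop:cons}, $\La(H)$ is delay coobservable iff the formula is unsatisfiable.

Since $m$, $N$, and $k$ are constants, the program has $\mathcal{O}(\mu\nu)$ nodes and edges, and the system is built in polynomial time. By \eqref{eq:n},
\[
n\le\ell\nu/\lambda+\mathcal{O}(\log(\mu\nu)).
\]
The assumed algorithm would thus decide satisfiability in time $c^\nu(\mu\nu)^{\mathcal{O}(1)}$ with $c=(m-\gamma)^{\ell/\lambda}$. By \eqref{eq:count}, $c<2$.
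\end{proof}

\begin{remark}\label{rem:gap}
Each system in Theorems \ref{thm:pspace} and \ref{thm:seth} either has a violation with zero delays, or has none for any bounds $N_i\le N$. The two theorems therefore hold even under this promise. The systems have one controllable event, and $G$ has $m+1$ states.
\end{remark}

\begin{remark}
The event set has to grow. If $\Sigma$ is fixed along with $m$ and $N$, there are only finitely many different supervisors, and duplicates can be discarded. On the other hand, the events in Theorem \ref{thm:seth} induce only $\mathcal{O}(m)$ different partial maps on $Q_H$, taken from a fixed list. The formula determines only how many copies of each map exist and who observes them.
\end{remark}

\section{Application to the size of verifiers}

Call a nondeterministic finite automaton over $\Sigma$, possibly with empty moves, an \emph{exact verifier} for $\sigma$ if it accepts precisely the violations for $\sigma$. The construction in \cite{hou} yields an exact verifier with $\mathcal{O}((N+1)^2m^{n+1})$ states. To obtain it, read the verifiers of that paper on their first component, accept in their bad states, and precede the last verifier by the product that computes its initial states. The next theorem, which needs no complexity hypothesis, shows that no merging or pruning of states that preserves the accepted strings can lower the base.

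\begin{theorem}\label{thm:size}
Let $N\ge0$, $m\ge N+19$, and $0<\gamma<1$. For infinitely many $n$, there is an instance of $\DCO(m,N)$ with $n$ supervisors and $\mathcal{O}(n)$ events for which every exact verifier has at least $(m-\gamma)^n$ states.
\end{theorem}
\begin{proof}
We use a fooling set \cite{birget}. Fix $k$ as in \eqref{eq:count}. The query graph has nodes $0,\ldots,2L$, with source $0$ and sink $2L$. For each block $\beta$ and each $\pi\in\Pi$, it has an arc $(\beta,\pi)$ from $\beta-1$ to $\beta$, and another from $L+\beta-1$ to $L+\beta$. The program has $\mathcal{O}(L)$ edges, and $n=\ell L+\mathcal{O}(\log L)$.

Each $\chi\in\Pi^L$ defines a consistent path. Proposition \ref{prop:cons}(b) gives a violation $s_\chi t_\chi$, which we have cut at node $L$. For $\chi\ne\chi'$, the string $s_\chi t_{\chi'}$ follows an inconsistent path, so by Proposition \ref{prop:cons}(a) it is not a violation.

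In an exact verifier, fix an accepting run on each $s_\chi t_\chi$. The states of these runs after $s_\chi$ are pairwise different, because otherwise some $s_\chi t_{\chi'}$ with $\chi\ne\chi'$ would be accepted. The number of states is thus at least $|\Pi|^L\ge(m-\gamma/2)^{\ell L}$, which exceeds $(m-\gamma)^n$ for all large $L$.
\end{proof}

\section{Decentralized networked fault diagnosis}

\subsection{Delay $K$-codiagnosability}

Let $G$ be live, that is, let some event be defined at every reachable state. Suppose that there is a single fault event $f$, which none of the $n$ diagnosing agents observes.

\begin{definition}[\cite{hou}]
The language $\La(G)$ is \emph{delay $K$-codiagnosable} if, whenever $sft\in\La(G)$ and $|t|\ge K$, there is an agent $i$ such that $\Theta_i(sft)\cap\Theta_i(u)=\emptyset$ for every $u\in\La(G)$ that does not contain $f$.
\end{definition}

If $K\le N_i$ for all $i$, the property holds only when no fault can occur. Indeed, for a fault-free $s$ and $|t|=K$, the observation $P_i(s)$ lies in $\Theta_i(sft)\cap\Theta_i(s)$ for every $i$. For a common bound $N$, the remaining case is $K>N$.

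\subsection{The reduction}

Hou et al.\ transform delay $K$-codiagnosability into delay coobservability \cite[Theorem 3]{hou}. We need the opposite direction, which was studied without delays in \cite{wang}. For our systems, one additional state suffices.

\begin{theorem}\label{thm:diag}
Fix $m\ge20$ and $K>N\ge0$. For live plants with $m$ states, one unobservable fault event, and common delay bound $N$, deciding delay $K$-codiagnosability is PSPACE-complete. Unless SETH fails, it cannot be done in time $(m-1-\gamma)^nS^{\mathcal{O}(1)}$ for any $\gamma\in(0,1)$.
\end{theorem}
\begin{proof}
For fixed $K$ and one fault event, the transformation in \cite{hou} takes polynomial time. This gives membership in PSPACE.

Let $H$ be a system from Section \ref{sec:con} with $m-1$ states, built for zero delays. Add a state $\omega$ and three events:
\begin{itemize}
\item the fault $f$, with the transition $e\to\omega$;
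\item an event $\alpha$ observed by all agents, with the transitions $r_h\to\omega$ and $\omega\to\omega$;
\item an unobservable event with a loop at each state of $H$.
\end{itemize}
The last event makes the plant live and can otherwise be ignored. The agents are the former supervisors.

A string with at least $K$ events after its fault has the form $sf\alpha^j$, where $s$ leads to $e$ and $j\ge K$. Since $K>N$, each element of $\Theta_i(sf\alpha^j)$ equals $P_i(s)\alpha^{j'}$ for some $j'\ge1$. Prefixes of fault-free strings are fault-free. So such an element is a delayed observation of a fault-free string iff some $u\in\La(H)$ leads to $r_h$ with $P_i(u)=P_i(s)$. This says that $s$ has a shadow for $i$ with zero delay.

By Lemma \ref{lem:shadow}, the new plant is delay $K$-codiagnosable iff $\La(H)$ is coobservable without delays. The reductions in Theorems \ref{thm:pspace} and \ref{thm:seth} now give both lower bounds.
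\end{proof}

\section{Conclusion}

We have examined the exponential factor $m^n$ that remains in the verification of delay coobservability. For every fixed $m\ge N+19$, with a growing event set, the problem is PSPACE-complete and the base $m$ cannot be lowered. The latter holds under SETH for arbitrary algorithms, and unconditionally for the size of exact verifiers. For $N\ge m-1$, linear time suffices. Our results do not classify the range $N+2\le m\le N+18$, and we do not claim that the constant $19$ is the smallest possible. For delay $K$-codiagnosability with $m\ge20$ and $K>N$, we have excluded bases below $m-1$ under SETH. Whether this can be raised to $m$ is open.

\appendix

\subsection{Proof of Claim \ref{cl:walk}}

\begin{proof}
While it executes $s'$, each control shadow stays in its own zone. By \eqref{eq:zone} and the choice of owners and observers, it obeys the following rules.
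\begin{itemize}
\item The flag $F_t$ stays in $\{b_t,c_t\}$. It must be in $b_t$ at every edge of phase $t$, and it is in $c_t$ after every edge of phase $t+1$. It leaves $c_t$ only by executing an edge of phase $t-1$.
\item The bit $B_{t,j}$ stays in $\{a_t,b_t\}$. It is in $a_t$ after every edge of phase $t-1$ that it observes, and it must be in $b_t$ at every edge of phase $t$ that it observes. It leaves $a_t$ only by executing an edge of phase $t+1$.
\end{itemize}

The flags $F_1,F_2,F_3$ start in their $c$-states, so the first edge has phase $0$. We show by induction that, after an edge of phase $t$, the flags $F_{t-1}$ and $F_{t+2}$ are in their $c$-states. This is true after the first edge. If it is true after an edge of phase $t$, the next edge must have phase $t$ or $t+1$. In the first case, both flags stay where they are. In the second case, $F_t$ is in $c_t$ afterwards, and $F_{t+3}=F_{t-1}$ has not moved. This completes the induction.

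Hence $s'$ splits into maximal groups of edges of equal phase, with phases $0,1,2,\ldots$ modulo $4$. Let $\eta$, with target $p'$, belong to a group of phase $t$. Let $\eta'$, with source $p''$, belong to the next group. Suppose that $j\in C(p')\setminus C(p'')$. Then $B_{t+1,j}$ observes both edges. It is in $a_{t+1}$ after $\eta$ and in $b_{t+1}$ at $\eta'$, although no edge of phase $t+2$ lies between them. This is impossible. So $C(p')\subseteq C(p'')$, and $p'=p''$ because the codes are distinct sets of equal size. The same argument, applied to the initial states of the bits $B_{0,j}$, shows that every edge of the first group has source $p_0$.

Thus all edges in a group have the same source. Unless the group is the last, they also have the same target, which is the source of the next group. Since there are no parallel edges, every group but the last repeats a single edge. By Definition \ref{def:prog}, a group that contains $\op{halt}$ contains no other edge and is the last group. As $s'$ contains $\op{halt}$, the claim follows.
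\end{proof}

\subsection{Proof of Claim \ref{cl:test}}

\begin{proof}
By \eqref{eq:zone}, a test edge of phase $t$ has loops at the states of
\[
\Lambda_t=\{c_{t-1},b_t,a_{t+1}\},
\]
and its other loops are at $z$ and possibly at $v$. The four sets $\Lambda_t$ partition $Z$.

In each round, supervisor $i$ observes edges of at least two different phases. If $v\notin Z$, it observes all four. If $v\in Z_t$, it observes the edge of phase $t+2$ and the edge of the phase $t'$ with $v\in\Lambda_{t'}$. Here $t'\ne t+2$, because $\Lambda_{t+2}$ does not meet $Z_t$.

By Proposition \ref{prop:sound}, the shadow executes all these edges. For each round, consider the segment of the shadow from the first to the last edge of that round that it executes. These $m$ segments are disjoint. During the test the shadow uses only transitions in $T$, so each change of state increases $\rho$, and there are at most $m-1$ changes. In some segment, therefore, the shadow stays in one state $q$. Two test edges of different phases then have a loop at $q$. Since the sets $\Lambda_t$ are disjoint, $q\in\{v,z\}$.
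\end{proof}

\end{document}
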